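# Sustaining the optimal order of distinction integrated information across states requires hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated information theory (IIT 4.0) evaluates a system one state at a time. Zaeemzadeh and Tononi asked under what conditions integrated information can be high in many states. We study this question for the sum $D$ of the integrated information of all mechanisms in a system of $N$ conditionally independent binary units. The average of $D$ over all states is at most $N2^N$. For large $N$, a reversible shift register with two hub units has $D\ge N2^N/140$ in every state.

Our main theorem shows that hubs are necessary for this order. If $D\ge\varepsilon N2^N$ in a fixed positive fraction of the states and $N$ is large, then some unit influences a constant fraction of the system. In particular, homogeneous networks of any density have $D=o(N2^N)$ in all but a vanishing fraction of their states. Without hubs, the order $N2^N$ is still attainable in a polynomially small fraction of the states.

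We also give a register with one hub for which $\log_2\Phi\ge2^{N-1}-\log_2(8N)$ in every state, when ties between purview states are resolved congruently. This is asymptotically half the general ceiling on $\log_2\Phi$. The necessity of hubs is proved for $D$ and not for $\Phi$, and we do not show that the constructions satisfy the exclusion postulate.

## Author summary

A substrate that supports many rich experiences should be highly integrated in many states. We determine, up to a constant factor, how much integrated information the distinctions of a system can have in all its states at once. We then show that, in large systems, reaching this level forces a particular architecture: some unit must broadcast to a constant fraction of the others. A network in which all units play the same role cannot reach it in typical states, whatever its connection density and update rule.

## 1 Introduction

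Integrated information theory identifies an experience with the cause-effect structure of a substrate in its current state [1]. The structure consists of distinctions, which are irreducible mechanisms together with their causes and effects, and of the relations among them. The sum of their integrated information is $\Phi$. Exact evaluation is possible only for very small systems, so claims about large substrates depend on theorems that connect these quantities to architecture.

Zaeemzadeh and Tononi began such a program [2]. They bounded the sum over distinctions by $N^22^{N-1}$ and $\Phi$ by $O(N^22^{2^N})$. Their computations suggested that the former sum might really be $O(2^N)$, and they proposed dense, homogeneous grids as candidates for high values. Their constructions are tuned to one state, and they left open the conditions under which integrated information is high in many states. Barrett et al. have since argued that a high value in one static state says little about the richness of experience [3].

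Lower bounds have so far concerned particular systems. Aaronson gave linear circuits with large integrated information under an earlier version of the theory [4]. For IIT 4.0, Mayeux proved that a family of XOR cycles satisfies exclusion and has $\log_2\Phi=\Omega(N^2)$ [5]. We know of no earlier result that determines the growth attainable in all states at once, or that identifies an architectural feature required to attain it.

Here we obtain both for the sum over distinctions. The required feature is a hub, which a homogeneous network cannot have. The proof uses the analysis of Boolean functions, because an effect repertoire is the mean of an update rule under a restriction of its inputs. It builds on the hypercontractive method of Kahn, Kalai and Linial [6] and Friedgut [7], and on the "It Ain't Over Till It's Over" theorem [8, 9].

### 1.1 Outline

- Section 2.1 bounds the number of states in which a single mechanism can be highly integrated.
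- Section 2.2 gives a system whose distinction sum has the optimal order in every state.
- Section 2.3 presents the main result, that this order requires hubs.
- Section 2.4 shows that hubs are not needed for a polynomially small fraction of the states.
- Section 3 treats relations and $\Phi$.

Section 4 discusses limitations and open problems. All proofs are in S1 Appendix.

## 2 Bounds for mechanism integrated information across states

We use the definitions of [1, 2]. A system $S=\{1,\dots,N\}$ has units with values $\pm1$, and its transition probability matrix (TPM) is a product over units. Let $u_i(x)$ be the expected next value of unit $i$ when the current state is $x$. We extend $u_i$ to a multilinear polynomial.

Encode a mechanism $M$ in state $m$ by the vector $y\in\{-1,0,1\}^N$ that equals $m$ on $M$ and $0$ elsewhere. Setting a coordinate to $0$ averages over its two values. Hence the effect repertoire over a purview $Z$ is

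$$\pi_e(z\mid m)=\prod_{i\in Z}\frac{1+z_iu_i(y)}2 .$$

The maximal effect state $z'$ maximizes $\pi_e(z\mid m)\log_2\big(\pi_e(z\mid m)/\pi_e(z;M)\big)$, where $\pi_e(z;M)$ is the average of $\pi_e(z\mid m)$ over $m$.

A partition $\theta$ divides $M$ and $Z$ into paired parts $(M^{(t)},Z^{(t)})$, with empty sets allowed. If $M^{(t)}=M$, then $Z^{(t)}$ must be empty [10]. The partition severs $\mathcal N(\theta)=|M||Z|-\sum_t|M^{(t)}||Z^{(t)}|$ potential connections. With $\pi_e^\theta(z\mid m)=\prod_t\pi_e(z^{(t)}\mid m^{(t)})$ and $(t)_+=\max(t,0)$, its *loss* is

$$L(\theta)=\pi_e(z'\mid m)\left(\log_2\frac{\pi_e(z'\mid m)}{\pi_e^\theta(z'\mid m)}\right)_+ .$$

The minimum information partition (MIP) minimizes $L(\theta)/\mathcal N(\theta)$, and $\varphi_e(m,Z)$ is its loss. Our results hold for any rule that breaks ties between partitions. We put $\varphi_e(m)=\max_Z\varphi_e(m,Z)$.

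On the cause side, $\pi_c(z\mid m)$ is proportional to $\pi_e(m\mid z)$. The maximal cause state $z'$ maximizes $\pi_c(z\mid m)\log_2\big(\pi_e(m\mid z)/\pi_e(m;Z)\big)$. The loss is $\pi_c(z'\mid m)\big(\log_2(\pi_e(m\mid z')/\pi_e^\theta(m\mid z'))\big)_+$, and $\varphi_c(m)$ is then defined like $\varphi_e(m)$. On both sides the first factor of the loss is called the selectivity and the second the informativeness.

Finally, $\varphi(m)=\min\{\varphi_c(m),\varphi_e(m)\}$. We study the *distinction sum* and its average over states:

$$D(s)=\sum_{\varnothing\ne M\subseteq S}\varphi(s_M),\qquad \bar D=2^{-N}\sum_sD(s).$$

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

### 2.1 Single mechanism

A mechanism can reach $\varphi_e=|M|N$ in one state [2]. Its different states, however, share a budget of the same form as Kraft's inequality for code lengths.

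**Theorem 1.** *For every system and every mechanism $M$,*

$$2^{-|M|}\sum_m2^{\varphi_e(m)/N}\le2 .$$

*Hence $\varphi_e(m)\ge tN$ in at most a fraction $2^{1-t}$ of the states, and $\bar D\le N2^N$. Conversely, if $t\ge1$ is an integer and $t+1$ divides $|M|$, some system has $\varphi_e(m)\ge tN$ in at least a fraction $2^{-t}$ of the states.*

Thus each additional $N$ units of integrated effect information halve the number of states in which they can be had.

### 2.2 All states

Divide the units into three classes $A_1,A_2,A_{12}$, with $1\in A_1$ and $2\in A_2$. Take $|A_{12}|=\lfloor N/8\rfloor$, and let $|A_1|$ and $|A_2|$ differ by at most one. Put $T_j=\{1\}$, $\{2\}$ or $\{1,2\}$ according to the class of $j$, and let $\sigma(j)=j+1$ modulo $N$. The *two-hub register* is the deterministic system

$$x'_{\sigma(j)}=\prod_{k\in\{j\}\cup T_j}x_k .\tag{1}$$

It is a cyclic shift register of XOR gates with at most three inputs each. It is reversible: $x'_2=x_1$ and $x'_3=x_2$ reveal the two hubs, and the remaining coordinates then follow.

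**Theorem 2.** *For all sufficiently large $N$, the two-hub register has $D(s)\ge N2^N/140$ in every state.*

Theorems 1 and 2 determine the optimal order:

$$\frac{N2^N}{140}\le\max_{\text{systems}}\ \min_sD(s)\le\max_{\text{systems}}\bar D\le N2^N .$$

In particular, the growth rate $O(2^N)$ suggested in [2] is not a general bound.

The two hubs have a specific role. Once their states are known, every other unit determines one output, so large purviews have selectivity $1$. The outputs that read both hubs are few enough that the MIP separates the hubs, and numerous enough that this separation loses order $N$ bits.

### 2.3 Hub constraints

From now on, an expectation over $y$ refers to independent coordinates with

$$\Pr(y_k=0)=\tfrac12,\qquad\Pr(y_k=1)=\Pr(y_k=-1)=\tfrac14 .$$

This describes a uniformly random mechanism in a uniformly random state. Thus $\bar D=2^N\,\mathbb E\varphi(y)$, with $\varphi(0)=0$.

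The derivative $\partial_ju_i(y)$ is the change in the probability that unit $i$ turns on when unit $j$ is switched on, given the other units of the mechanism. We define the *influence* of $j$ on $i$, the *reach* of $j$, and the *hub index* of the system by

$$I_{ij}=\mathbb E\big(\partial_ju_i(y)\big)^2,\qquad h_j=\sum_iI_{ij},\qquad\beta=\frac1N\max\{1,h_1,\dots,h_N\}.$$

Write $u_i=\sum_T\hat u_i(T)\prod_{k\in T}x_k$. Parseval's identity gives

$$\sum_jI_{ij}=\sum_T|T|\,2^{1-|T|}\,\hat u_i(T)^2\le1 .\tag{2}$$

So the average reach is at most $1$, and the reach of a unit is at most its number of outputs. A *hub* is a unit whose reach is proportional to $N$.

**Theorem 3.** *There are absolute constants $C,c>0$ such that every system satisfies*

$$\bar D\le\frac{C\,N2^N}{\big(\log_2(2/\beta)\big)^{c}} .$$

*Consequently, for all $\varepsilon,q>0$ there is a $\beta_0>0$ with the following property. If $N>1/\beta_0$ and $D(s)\ge\varepsilon N2^N$ in at least a fraction $q$ of the states, then some unit has reach at least $\beta_0N$.*

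The theorem allows arbitrary update rules, noise and connection density. Call a system *homogeneous* if its TPM is invariant under a transitive group of permutations of the units. Examples are periodic lattices with any translation-invariant rule, and fully connected symmetric networks.

**Corollary 1.** *The average $\bar D$ is $O(N2^N/(\log N)^c)$ in each of the following cases:*

1. *the system is homogeneous;*
2. *with probability $1-o(1)$, when the update rules are drawn independently, each from a distribution invariant under permutations of the inputs.*

*Moreover, $\bar D=o(N2^N)$ whenever the maximum number of outputs of a unit is $o(N)$. In all three cases, $D(s)=o(N2^N)$ in all but a vanishing fraction of the states.*

The idea of the proof is that one weakly attached unit suffices to limit a whole mechanism. Without hubs, a typical mechanism contains a unit $j$ but omits every other strong input of the strong targets of $j$. We cut $j$ away together with these targets.

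This cut still severs many weak connections, whose total effect need not be small. Selectivity resolves the difficulty. A purview with appreciable selectivity consists mostly of units whose next values are nearly certain, and weak connections rarely turn an uncertain value into a nearly certain one.

### 2.4 Few states

The requirement of many states in Theorem 3 cannot be dropped.

**Theorem 4.** *For all sufficiently large $N$, there is a system with $\beta\le2/N$ that has $D(s)\ge N2^N/18$ in at least a fraction $N^{-C}$ of its states.*

The construction replaces each hub by a vote among $O(\log N)$ units. The vote acts as a hub when all its members are on, although each member has negligible influence on the other units in a typical state.

## 3 Bounds for relation integrated information across states

A distinction is a mechanism with $\varphi>0$, together with its maximally irreducible cause and effect $z_c^*$ and $z_e^*$. A set $\boldsymbol d$ of at least two distinctions has relation integrated information

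$$\varphi_r(\boldsymbol d)=\Big|\bigcap_{\boldsymbol d}(z_c^*\cup z_e^*)\Big|\ \min_{\boldsymbol d}\frac{\varphi}{|z_c^*\cup z_e^*|},\tag{3}$$

where the sets consist of units with their states. $\Phi$ sums over distinctions, self-relations and these relations. Each term is at most $N^2$, and $\log_2\Phi\le2^N+O(\log N)$ [2].

IIT 4.0 retains only distinctions congruent with the cause-effect state of the whole system [1]. We resolve ties between purview states in favor of a congruent state. Under this convention, no distinction of a reversible XOR circuit is discarded (Lemma 6). Theorem 2 therefore also holds with the congruence requirement.

The *one-hub register* is Eq. (1) with $T_j=\{1\}$ for every $j$. It is a Galois feedback shift register with all taps present.

**Theorem 5.** *With ties resolved congruently, the following hold in every state.*

1. *The one-hub register has $\log_2\Phi\ge2^{N-1}-\log_2(8N)$ for $N\ge3$.*
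2. *The two-hub register has $\log_2\Phi\ge(1/8-o(1))2^N$.*
3. *For each $d$ there is a $c_d>0$ such that, for large $N$, every system with at most $d$ inputs and $d$ outputs per unit has $\log_2\Phi\le(2-c_d)^N$.*

Part 3 is included for comparison. It quantifies the familiar observation that disconnected mechanisms are reducible [11]. A circuit with $N-1$ two-input gates thus has, in every state, an exponentially larger $\log\Phi$ than any bounded-degree lattice of the same large size has in its best state.

## 4 Discussion and future directions

For the distinction sum, the many-state problem has an architectural answer. The optimal order is $N2^N$. Two hubs suffice to attain it in every state, and a hub is necessary to attain it in a positive fraction of the states. The comparison between homogeneous and random networks in [2] leaves out the feature that matters here, since both classes lack hubs.

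Several limitations should be kept in view.

First, Theorem 3 is asymptotic, and the exponent $c$ given by our proof is extremely small. It is open whether homogeneous systems satisfy $\bar D=O(N^{1-c}2^N)$. It is also open whether the fraction of exceptional states is always polynomially small when $\beta=O(1/N)$, which would match Theorem 4.

Second, all states are weighted equally. A system without hubs may remain within a small set of highly integrated states. Indeed, the states used in Theorem 4 are fixed points.

Third, the main theorem concerns distinctions. The number of relations depends on how many mechanisms are irreducible, however weakly, and we do not claim that large $\Phi$ requires hubs.

Finally, as in [2], we analyze candidate systems. The upper bounds hold whether or not a system satisfies exclusion. Our constructions are not shown to satisfy it, whereas the cycles of [5] do. Whether a system can satisfy exclusion and have $D=\Omega(N2^N)$ in every state is now a sharper question, because any such system must contain a hub.

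## Supporting information

**S1 Appendix. Proofs.** It follows the references.

## S1 Appendix. Proofs

### A.1 Single mechanism

**Lemma 1.** *For every partition $\theta$, we have $\varphi_e(m,Z)\le|M||Z|\,L(\theta)/\mathcal N(\theta)$.*

*Proof.* The MIP has normalized loss at most $L(\theta)/\mathcal N(\theta)$, and it severs at most $|M||Z|$ connections. ∎

**Proof of Theorem 1.** Let $r_i(m)$ be the maximum of $\pi_e(z_i\mid m)/\pi_e(z_i\mid\varnothing)$ over the values $z_i$ with nonzero denominator. Then $r_i(m)\ge1$. Each of the at most two ratios has average $1$ over $m$, so $r_i$ has average at most $2$.

Lemma 1, applied to the partition that severs all connections, gives $\varphi_e(m)\le\sum_{i=1}^N\log_2r_i(m)$. Therefore

$$2^{\varphi_e(m)/N}\le\Big(\prod_ir_i(m)\Big)^{1/N}\le\frac1N\sum_ir_i(m).$$

Averaging over $m$ proves the inequality. The two consequences follow from Markov's and Jensen's inequalities.

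For the converse, divide $M$ into $t+1$ equal blocks. Let every unit turn on exactly when all block parities agree. This holds in a fraction $2^{-t}$ of the states. Take such a state and $Z=S$.

Suppose an output is cut from a nonempty set $R\subseteq M$ that meets $b$ blocks. It loses $\min\{b,t\}$ bits. Since $|R|\le b|M|/(t+1)$, this is at least $t|R|/|M|$, with equality only when $R=M$. Thus every MIP severs all connections, and its loss is $tN$. ∎

### A.2 All states

For $V\subseteq S$, write $K=|V|$ and $K_a=|V\cap A_a|$. Call $V$ *balanced* if

$$K_{12}\ge N/17\quad\text{and}\quad KK_{12}\le0.7\,K_1K_2 .$$

A uniformly random set is balanced with probability $1-o(1)$, because $(K,K_1,K_2,K_{12})/N$ concentrates at $(1/2,7/32,7/32,1/16)$.

Pair each input $j\in V$ with a distinct output. Consider a partition $\theta$ of these inputs and outputs, in which each label $h\in\{1,2\}$ is *owned* by at most one part. Call $j$ *intact* if input $j$ and its output lie in the same part and that part owns every label in $T_j$. Let $\ell(\theta)$ count the elements of $V$ that are not intact.

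**Lemma 2.** *Either $\ell(\theta)\ge K_{12}$ or $\ell(\theta)/\mathcal N(\theta)\ge1/(2K)$.*

*Proof.* If no part owns both labels, no element of $V\cap A_{12}$ is intact. Otherwise all intact pairs lie in one part. Then $\mathcal N(\theta)\le K^2-(K-\ell)^2\le2K\ell$. ∎

Let $\theta_0$ put the pairs of class $A_2$ in one part and all other pairs in a second part. Suppose these parts own labels $2$ and $1$ respectively. For balanced $V$ we then have

$$\ell(\theta_0)=K_{12},\qquad\frac{\ell(\theta_0)}{\mathcal N(\theta_0)}\le\frac{K_{12}}{2K_1K_2}\le\frac{0.35}K .\tag{4}$$

**Proof of Theorem 2.** Let $V\supseteq\{1,2\}$ be balanced, and pair input $j$ with output $\sigma(j)$. Label $h$ is owned by the part that contains input $h$.

Eq. (1) maps the states of $V$ bijectively to those of $\sigma(V)$. Hence mechanism $V$ has selectivity $1$ over the effect purview $\sigma(V)$. Likewise, mechanism $\sigma(V)$ has selectivity $1$ over the cause purview $V$. In each case the maximal state is the only state of positive probability.

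After a partition, an intact output has the correct value with probability $1$, and every other output has it with probability $1/2$. So $L(\theta)=\ell(\theta)$ on both sides. By Lemma 2 and Eq. (4), every MIP has loss at least $K_{12}\ge N/17$.

It follows that $\varphi(m)\ge N/17$ in every state, provided that $M\supseteq\{1,2,3\}$ and both $M$ and $\sigma^{-1}(M)$ are balanced. There are $(1/8-o(1))2^N$ such mechanisms, and $8\cdot17<140$. ∎

### A.3 Hub constraints

Write $y^{-R}$ for $y$ with the coordinates in $R$ set to zero, and $y^{-j}$ when $R=\{j\}$. The vector $y_je_j$ keeps only coordinate $j$. We use three standard facts.

**Erasure.** A multilinear $f$ satisfies $f(y^{-R})=\mathbb E[f(y)\mid y_k,\ k\notin R]$. By Jensen's inequality, erasing $R$ cannot increase the expectation of a convex function of such polynomials. The same is true conditionally on coordinates outside $R$.

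**Level-1 inequality** [12]. If $f:\{\pm1\}^N\to[0,1]$, then for every $y\in\{-1,0,1\}^N$,

$$\sum_{k:\,y_k=0}(\partial_kf(y))^2\le2f(y)^2\ln\frac1{f(y)},\tag{5}$$

where the right side is $0$ if $f(y)=0$. To verify the constant, restrict to the zero coordinates of $y$. Put $\mu=f(y)>0$ and $a_k=\partial_kf(y)/\mu$. For uniform $x$, Jensen's inequality under the density $f/\mu$ gives

$$e^{\sum a_k^2}\le\mathbb E\big[(f(x)/\mu)\,e^{\sum a_kx_k}\big]\le\mu^{-1}e^{\sum a_k^2/2}.$$

**Bonami's lemma** [12, Chapter 9]. Let the $y_k$ be independent and symmetric, with $\mathbb Ey_k^4\le9(\mathbb Ey_k^2)^2$. Then every multilinear $F$ of degree at most $d$ satisfies $\mathbb EF^4\le9^d(\mathbb EF^2)^2$. Our distribution meets these conditions.

The two *error functions* of unit $i$ are $f=(1\mp u_i)/2$. They give the probability that its next value differs from $\pm1$.

**Lemma 3.** *For an error function $f$ of unit $i$ and $\tau,\gamma\in(0,1]$,*

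$$\sum_{k:\,I_{ik}<\tau}\mathbb E\big(|\partial_kf(y)|-\gamma\big)_+\le C\gamma^{-3}\tau^{1/6}.$$

*Proof.* Put $d=\lfloor\frac15\log_2(1/\tau)\rfloor$. Write $\partial_ku_i=a_k+b_k$, where $a_k$ collects the terms of degree at most $d$. Bonami's lemma and Eq. (2) give

$$\sum_{k:\,I_{ik}<\tau}\mathbb Ea_k^4\le9^d\sum_{k:\,I_{ik}<\tau}I_{ik}^2\le9^d\tau\le\tau^{1/6}.$$

Also,

$$\sum_k\mathbb Eb_k^2=\sum_{|T|\ge d+2}|T|2^{1-|T|}\hat u_i(T)^2\le(d+2)2^{-d-1}\le C\tau^{1/6}.$$

The claim follows from $|\partial_kf|\le|a_k+b_k|$ and $(|a+b|-\gamma)_+\le8a^4/\gamma^3+2b^2/\gamma$. ∎

Fix $\eta\in(0,1/2]$. Define the *excess* of the connection from $j$ to $i$ by

$$X_{ij}(y)=\sum_f\big(f(y^{-j})-(1+\eta)f(y)\big)_+ ,$$

where the sum is over the two error functions of $i$. It measures how far cutting $j$ raises an error beyond a relative increase of $\eta$. It vanishes when $y_j=0$.

**Lemma 4.** *For every $i$ and $\tau\in(0,1]$, we have $\sum_{j:\,I_{ij}<\tau}\mathbb EX_{ij}\le C\eta^{-3/2}\tau^{1/42}$.*

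*Proof.* Fix an error function $f$, and put $d_j=\partial_jf(y)$, which does not depend on $y_j$. The corresponding term of $X_{ij}$ is

$$\big(-(1+\eta)y_jd_j-\eta f(y^{-j})\big)_+ .$$

It is positive for at most one nonzero value of $y_j$, and only when $|d_j|>\eta f(y^{-j})/2$. It is at most $2|d_j|$. That value of $y_j$ has probability $1/4$, whereas $y_j=0$ has probability $1/2$. So the expectation of the term is at most

$$\mathbb E\Big[|d_j|\ \mathbf 1\{y_j=0,\ |d_j|>\eta f(y)/2\}\Big].$$

We sum over $j$ with $I_{ij}<\tau$ and split according to the size of $d_j$. If $|d_j|>2\gamma$, then $|d_j|\le2(|d_j|-\gamma)$. By Lemma 3, these terms contribute at most $C\gamma^{-3}\tau^{1/6}$.

Terms with $|d_j|\le2\gamma$ occur only when $0<f(y)<4\gamma/\eta$. By Eq. (5), their sum at such a $y$ is at most

$$\frac2{\eta f(y)}\sum_{j:\,y_j=0}d_j^2\le\frac4\eta f(y)\ln\frac1{f(y)}\le\frac4\eta\sqrt{f(y)}\le8\gamma^{1/2}\eta^{-3/2}.$$

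Take $\gamma=\tau^{1/21}$. ∎

The next lemma is a version of the "It Ain't Over Till It's Over" theorem of [8]. Following the restriction process and using the level-1 inequality are ideas from [9]. We include a short proof of the form that we need.

**Lemma 5.** *Let $f:\{\pm1\}^N\to[0,1]$ have mean $\mu>0$. For $\delta\in(0,1]$, put $\Delta=\sum_k\mathbb E(|\partial_kf(y)|-\delta/4)_+$. Then*

$$\Pr(f(y)\le\delta)\le\delta^{1/21}\left(\frac2\mu+\frac{4\Delta}{\delta^2}\right).$$

*Proof.* For $0\le p\le1/2$, let $y^{(p)}$ have independent symmetric coordinates in $\{-1,0,1\}$, each nonzero with probability $p$. Define

$$G=\frac{f+\delta}2,\qquad\alpha=e^{-6p},\qquad\Psi(p)=\mathbb E\,G(y^{(p)})^{-\alpha}.$$

The function $G$ takes values in $[\delta/2,1]$. With $r_k=|\partial_kG|/G$ and all quantities evaluated at $y^{(p)}$, differentiation gives

$$\Psi'(p)=-6\alpha\,\mathbb E\Big[G^{-\alpha}\ln\frac1G\Big]+\frac1{1-p}\,\mathbb E\sum_{k:\,y^{(p)}_k=0}G^{-\alpha}\left[\frac{(1+r_k)^{-\alpha}+(1-r_k)^{-\alpha}}2-1\right].$$

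If $r_k\le1/2$, the binomial series bounds the bracket by $\alpha r_k^2/(1-r_k^2)\le\frac43\alpha r_k^2$. Eq. (5), applied to $G$, gives $\sum r_k^2\le2\ln(1/G)$. These terms therefore contribute at most $\frac{16}3\alpha\,\mathbb E[G^{-\alpha}\ln(1/G)]$, which the first term absorbs.

If $r_k>1/2$, then $|\partial_kf|>\delta/2$, and the summand is at most $2/\delta$. Since $\partial_kf$ does not depend on coordinate $k$, we obtain

$$\Psi'(p)\le\frac2\delta\sum_k\Pr\big(|\partial_kf(y^{(p)})|>\delta/2\big)\le\frac{8\Delta}{\delta^2}.$$

The last step uses Markov's inequality and erasure, since $y^{(p)}$ is distributed as $y$ with an independent random set erased.

As $\Psi(0)\le2/\mu$, we have $\Psi(1/2)\le2/\mu+4\Delta/\delta^2$. At $p=1/2$ we have $\alpha=e^{-3}>1/21$, so $f(y)\le\delta$ implies $G^{-\alpha}\ge\delta^{-1/21}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** For $\eta\in(0,1/2]$, set

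$$\tau=\eta^{147},\qquad\delta=(\eta\tau)^{42},\qquad\tau'=\delta^{30},\qquad n=\frac2{\tau\tau'} .$$

Assume that $\beta\le2^{-4n}$, and hence $N\ge2^{4n}$. We first prove

$$\Pr\big(\varphi_e(y)>8\eta N\big)\le C\eta .\tag{6}$$

Let $H_j=\{i:I_{ij}\ge\tau\}$ be the set of strong targets of $j$. By Eq. (2), each $i$ belongs to at most $1/\tau$ of these sets. Therefore $J=\{j:|H_j|\le2/\tau\}$ has at least $N/2$ elements. For $j\in J$, define

$$R_j=\{k\ne j:\ I_{ik}\ge\tau'\text{ for some }i\in H_j\},\qquad E_j=\{y_j\ne0,\ y_k=0\text{ for all }k\in R_j\}.$$

Eq. (2) gives $|R_j|\le n$, so $\Pr(E_j)\ge2^{-n-1}$. Call $j\in J$ *good* if $E_j$ occurs and both of the following hold:

- (a) $\sum_{i\notin H_j}X_{ij}(y)\le\eta$.
- (b) For each error function $f$ of each $i\in H_j$, if $f(y)\le\delta$ then $f(y_je_j)\le\eta\tau$.

**Step 1: given $E_j$, most units $j$ are good.** The excess is a convex function of multilinear polynomials in $y$. Erasure therefore gives

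$$\mathbb E[X_{ij}\mid E_j]\le\mathbb E[X_{ij}\mid y_j\ne0]=2\,\mathbb EX_{ij}.$$

By Markov's inequality and Lemma 4,

$$\sum_{j\in J}\Pr(\text{(a) fails}\mid E_j)\le\frac2\eta\sum_i\sum_{j:\,I_{ij}<\tau}\mathbb EX_{ij}\le CN\eta^{-5/2}\tau^{1/42}=C\eta N .$$

For (b), condition on $E_j$ and on the value of $y_j$. Fix an error function $f$ of some $i\in H_j$. Let $\tilde f$ be obtained from $f$ by fixing $x_j=y_j$ and averaging over $R_j$. Its mean is $\mu=f(y_je_j)$, and $\tilde f(y)=f(y)$ under this conditioning.

Every remaining coordinate $k$ has $I_{ik}<\tau'$, and its distribution is unchanged. The chosen value of $y_j$ has probability $1/4$. By erasure and Lemma 3, the quantity $\Delta$ of $\tilde f$ satisfies

$$\Delta\le4\sum_{k:\,I_{ik}<\tau'}\mathbb E\big(|\partial_kf(y)|-\delta/4\big)_+\le C\delta^{-3}\tau'^{1/6}=C\delta^2 .$$

If $\mu\le\eta\tau$, this function cannot violate (b). Otherwise Lemma 5 bounds the conditional probability of $f(y)\le\delta$ by

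$$(\eta\tau)^2\big(2/(\eta\tau)+C\big)\le C\eta\tau .$$

There are at most $4/\tau$ functions to consider. Combining the two conditions,

$$\sum_{j\in J}\Pr(j\text{ is not good}\mid E_j)\le C\eta N .\tag{7}$$

**Step 2: a typical mechanism contains many good units.** Give $j$ the weight $w_j=1/\Pr(E_j)\le2^{n+1}$, and put $W=\sum_{j\in J}w_j\mathbf 1_{E_j}$. Then $\mathbb EW=|J|\ge N/2$.

The events $E_j$ and $E_{j'}$ are independent unless $R_j\cup\{j\}$ meets $R_{j'}\cup\{j'\}$. Here we use the absence of hubs. A coordinate $k$ has $I_{ik}\ge\tau'$ for at most $\beta N/\tau'$ units $i$. It therefore belongs to at most $1+\beta N/(\tau\tau')\le n\beta N$ of the sets $R_j\cup\{j\}$.

Each covariance between terms of $W$ is at most $2^{n+1}$. Hence

$$\operatorname{Var}W\le2^{n+1}n(n+1)\beta N^2\le C\eta N^2 .$$

Chebyshev's inequality gives $W\ge N/4$ except with probability $C\eta$. By Eq. (7) and Markov's inequality, the units that satisfy $E_j$ but are not good have total weight at most $N/8$, except with probability $C\eta$. So with probability at least $1-C\eta$, the number of good units is at least

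$$N2^{-n-4}\ge N^{3/4}/16 .$$

**Step 3: on this event every purview has a cheap partition.** Fix a purview $Z$ with maximal state $z$. For $i\in Z$, let $f_i$ be the error function for the value $z_i$. Put $\pi_i=1-f_i(y)$ and $\pi=\prod_{i\in Z}\pi_i$.

Cutting one input leaves a probability at least half as large as before. Thus informativeness is at most $N^2$, as in [2]. If $\pi\le N^{-2}$, it follows that $\varphi_e(m,Z)\le1\le\eta N$.

Suppose instead that $\pi>N^{-2}$. Then $\sum_{i\in Z}f_i(y)\le2\ln N$, so at most $2\ln N/\delta$ purview units have $f_i(y)>\delta$. These units belong to $H_j$ for at most $2\ln N/(\delta\tau)\le n\ln N$ values of $j$.

Since $N\ge2^{4n}$ and $n\ge2^{147}$, we have $n\ln N+2\le N^{3/4}/16$. Thus $|M|\ge2$, and there is a good $j$ such that $f_i(y)\le\delta$ for all $i\in Z\cap H_j$. Consider

$$\theta=\big\{(\{j\},\,Z\cap H_j),\ (M\setminus\{j\},\,Z\setminus H_j)\big\}.$$

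This is a valid partition. Every purview unit loses a connection, so $\mathcal N(\theta)\ge|Z|$. We bound its loss using $-\log_2(1-t)\le2t$ for $0\le t\le1/2$.

For $i\in Z\cap H_j$, condition (b) shows that the partitioned probability is at least $1-\eta\tau$. These at most $2/\tau$ units contribute at most $4\eta$ to $L(\theta)$.

For $i\in Z\setminus H_j$, the partitioned probability is $\pi_i'=1-f_i(y^{-j})\ge\pi_i/2$. Therefore

$$\pi\log_2\frac{\pi_i}{\pi_i'}\le\frac{2\pi}{\pi_i}(\pi_i-\pi_i')_+\le2\eta\,\frac{\pi f_i(y)}{\pi_i}+2X_{ij}(y).$$

The sum $\sum_{i\in Z}\pi f_i(y)/\pi_i$ is the probability, under the effect repertoire, that exactly one unit differs from $z$. It is at most $1$. By (a), these units also contribute at most $4\eta$.

Thus $L(\theta)\le8\eta$, and Lemma 1 gives $\varphi_e(m,Z)\le8\eta N$. The event of Step 2 does not depend on $Z$, so Eq. (6) follows.

**Step 4: averaging.** Theorem 1 implies $\mathbb E\varphi_e(y)^2\le CN^2$. By Eq. (6) and the Cauchy–Schwarz inequality,

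$$\mathbb E\varphi_e(y)\le8\eta N+CN\sqrt\eta\le CN\sqrt\eta .$$

Our parameters satisfy $n=2\eta^{-a}$ for an absolute constant $a$. If $\log_2(1/\beta)\ge2^{a+3}$, choose $\eta\le1/2$ so that $4n=\log_2(1/\beta)$. Since $\varphi\le\varphi_e$, this proves the stated bound with $c=1/(2a)$. For larger $\beta$, the bound follows from Theorem 1 after increasing $C$.

Finally, the hypothesis of the last assertion gives $\bar D\ge\varepsilon qN2^N$. Hence $\beta\ge\beta_0:=2^{-(C/(\varepsilon q))^{1/c}}$. If $N>1/\beta_0$, then $\beta N>1$, so $\beta N$ is the reach of some unit. ∎

**Proof of Corollary 1.** In a homogeneous system all reaches are equal. Eq. (2) then gives $\beta=1/N$.

For random rules, let expectations refer to the choice of rules. For fixed $j$, the variables $I_{ij}\in[0,1]$ are independent. By symmetry and Eq. (2), each has mean at most $1/N$. Thus

$$\mathbb Ee^{h_j}\le\big(1+(e-1)/N\big)^N\le e^2 .$$

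A union bound gives $\max_jh_j\le2\ln N$ with probability $1-O(1/N)$.

If the maximum number of outputs is $o(N)$, then $\beta=o(1)$. In each case, apply Theorem 3 and then Markov's inequality over states. ∎

### A.4 Few states

**Proof of Theorem 4.** Keep the classes $A_1,A_2,A_{12}$ and the label sets $T_j$ of Section 2.2. Put $k=\lceil4800\ln N\rceil$ and $\xi=e^{-k/800}\le N^{-6}$. Choose sets $G_h\subset A_h$ of size $k$ for $h=1,2$. Say that gate $h$ is open if $\sum_{j\in G_h}x_j\ge0.4k$. Define the system as follows.

- A unit $i\in G_h$ turns on exactly when $x_i=1$ and gate $h$ is open.
- Any other unit $i$ copies $x_i$ if all gates in $T_i$ are open, and takes a uniformly random value otherwise.

For $j\ne i$, the influence $I_{ij}$ is at most the probability that flipping $x_j$ changes a gate in a uniform state. By Hoeffding's inequality, this is at most $\xi$ for large $N$. Hence $\beta\le2/N$.

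Consider any state equal to $+1$ on $G_1\cup G_2$. Such states form a fraction $4^{-k}\ge N^{-C}$ of all states. Let $M$ be balanced, with $0.45k\le|M\cap G_h|\le0.55k$ for both $h$. All but a vanishing fraction of the mechanisms qualify. We use $Z=M$ on both sides.

Hoeffding's inequality gives two estimates. If at least $0.45k$ members of $G_h$ are fixed to $+1$ and the rest are random, gate $h$ is open with probability at least $1-\xi$. If at most $0.3k$ are fixed in this way, it is open with probability at most $\xi$.

We first identify the maximal states. The first estimate gives $\pi_e(m\mid m)\ge1-N\xi$. On the cause side, $\pi_e(m\mid z)$ vanishes unless $z=+1$ on $M\cap(G_1\cup G_2)$. Summing over the other coordinates of $z$ gives $\sum_z\pi_e(m\mid z)\le1$. Thus $\pi_c(m\mid m)\ge1-N\xi$ as well.

On both sides the unconstrained probability of $m$ is at most $1/2$. So $z=m$ scores at least $1-o(1)$ in the definition of the maximal state. Any other state has selectivity at most $N\xi$ and logarithmic ratio at most $N$, and scores $o(1)$. The maximal state is therefore $m$, and both sides have the same informativeness for a given partition.

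Pair each input with the same unit as output. Let a part own label $h$ if its inputs include more than $0.3k$ members of $G_h$. At most one part can do so. An output that is not intact has partitioned probability at most $(1+\xi)/2$. Lemma 2 implies $\ell(\theta)\ge1$, so uniformly over partitions the informativeness is at least

$$(1-2\xi)\ell(\theta)-2N\xi=(1-o(1))\,\ell(\theta).$$

Under $\theta_0$, intact outputs have probability at least $1-\xi$ and the others at least $1/2$. Its informativeness is therefore at most $K_{12}+o(1)$.

By Lemma 2 and Eq. (4), every MIP has $\ell(\theta)\ge K_{12}$ when $N$ is large. Hence $\varphi(m)\ge(1-o(1))N/17$ for $(1-o(1))2^N$ mechanisms. ∎

### A.5 Relations' integrated information

**Lemma 6.** *Consider a reversible system in which every unit computes the product of its inputs.*

1. *For every mechanism and purview, the actual preceding or following state is a maximal cause or effect state, and attains the corresponding integrated information.*
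2. *If $\varphi_c(m,Z)>0$, then $Z$ contains every input of every unit of $M$.*

*Proof.* An output is determined when all its inputs are fixed, and is uniform otherwise. Consequently each cause or effect repertoire is uniform on its support, and this support contains the actual state. The score defining the maximal state and all partition losses are constant on the support. This proves the first claim.

For the second, suppose that $i\in M$ has an input outside $Z$. Then $i$ is uniform given $z$, and cutting it from the whole purview has zero loss. This cut is realized by a valid partition, so $\varphi_c(m,Z)=0$. ∎

The actual preceding and following states are also the cause and effect states of the whole system. Every distinction therefore has a congruent choice of purview states.

**Proof of Theorem 5.** We use the counting argument of [2, 5]. Suppose that $n\ge3$ distinctions, each with $\varphi\ge1/2$, share a purview unit in the same state. By Eq. (3), every subset of at least two of them has $\varphi_r\ge1/(4N)$. Thus

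$$\Phi\ge\frac{2^n-n-1}{4N}\ge\frac{2^n}{8N}.\tag{8}$$

*Part 1.* The one-hub register is reversible. Let $M$ be any mechanism containing unit $1$. Its effect purview $\sigma(M)$ has selectivity $1$. Its cause purview $\sigma^{-1}(M)\cup\{1\}$ has selectivity at least $1/2$, because $m$ imposes $|M|$ independent parity constraints on at most $|M|+1$ units.

In both cases the bipartite graph of actual connections is connected, since the hub feeds every output. Every valid partition therefore cuts an actual connection and has informativeness at least $1$. Hence $\varphi(m)\ge1/2$.

By Lemma 6, the maximally irreducible causes of all these mechanisms contain unit $1$ in its actual preceding state. Apply Eq. (8) with $n=2^{N-1}$.

*Part 2.* The mechanisms counted in the proof of Theorem 2 contain unit $2$, whose input is unit $1$. Lemma 6 and Eq. (8) apply with $n=(1/8-o(1))2^N$.

*Part 3.* Let $B_j$ consist of $j$ and the units that share an output with $j$. Then $|B_j|\le d^2$, and a greedy choice gives at least $N/d^4$ pairwise disjoint sets $B_j$.

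Suppose that $|M|\ge2$ and $M\cap B_j=\{j\}$. Separating $j$ together with its outputs has zero loss for every effect purview, so $M$ is reducible. For a uniformly random $M$, the events $M\cap B_j=\{j\}$ are independent over the chosen sets, and each has probability at least $2^{-d^2}$. The number $n$ of distinctions therefore satisfies

$$n\le N+2^N\big(1-2^{-d^2}\big)^{N/d^4}.$$

Since $\Phi\le N^2(n+2^n)$, the claim follows. ∎
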